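\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbf Z}
\newcommand{\M}{\mathrm M}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Alternating birth-death processes:\\ a short proof of the product formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider alternating birth-death processes: a population grows in one state
of a two-state environment and shrinks in the other, all rates depend on the
population size, and a birth or a death may switch the environment. For strictly
positive rates, Daduna (2020) solved the global balance equations in product
form and showed that a non-exploding process is ergodic exactly when this
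solution is summable. We give a short proof of his theorem. One weighted sum of
two rows of the intensity matrix turns the global balance equations into a
telescoping sum. The same identity covers populations on $\N_0$, on a finite
interval, and on $\mathbb Z$.

Applied to functions instead of measures, the identity also gives a recurrence
criterion. For strictly positive rates this characterizes ergodicity without
the assumption of non-explosion.
\end{abstract}
{\it MSC2020-classification}: 60J27 (Primary), 60J28, 60K25, 60K37 (Secondary)

\section{Introduction}

Birth-death processes owe much of their use in queueing and population models
to the fact that their stationary distribution can be read off from detailed
balance. In a random environment this is usually no longer possible. If the
environment also reacts to the population, one obtains a level-dependent
quasi-birth-death process, and its stationary distribution is in general a
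product of implicitly defined matrices.

Our subject is a class for which a scalar product formula survives although
reversibility is lost. The environment has two states, $b$ and $d$. Births
occur only in $b$ and deaths only in $d$. Falin and G\'omez-Corral \cite{FGC00}
treated the subclass that describes single-server retrial queues. They found a
product formula and criteria for regularity, recurrence and ergodicity.
Daduna \cite{Dad20} introduced the general class, which has six free rates per
level and also contains discrete dam models and telegraph processes. His main
result \cite[Theorem 2.1]{Dad20} consists of a product formula and, for
non-exploding processes, an ergodicity criterion. Its two-sided counterpart is
\cite[Theorem 3.1]{Dad20}.

The only earlier proof in this generality known to us is Daduna's, and it
proceeds by elimination. A cut equation expresses half of the unknowns through
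the others. These expressions are inserted into a boundary equation and into
the interior equations, the resulting recursion is simplified and iterated, and
the eliminated unknowns are then recovered. On $\mathbb Z$ the computation is
done again, with one iteration for each direction. For cut equations see Kelly
\cite[Lemma 1.4]{Kel79}, and for a general theory of the product forms they
generate see Comte and Grosof \cite{CG25}.

We replace the elimination by a single row operation on the intensity matrix.
Its outcome is the identity \eqref{eq:key}, which contains no unknowns. Summing
this identity over the levels verifies all balance equations at once, and a
boundary merely supplies an end term of the telescoping sum. No cut equation is
derived, nothing is substituted, and the two-sided case needs no further
computation.

The formulas are Daduna's, and so are two hints towards the proof: our weights
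are the coefficients of his cut equation, and he noticed that his reduced
recursion is of birth-death type \cite[Section 3.1]{Dad20}. The pairing of a
right-moving state with the left-moving state one level higher is also familiar
from lifted Markov chains, see for instance Monmarch\'e
\cite[Section 2]{Mon20}.

\medskip\noindent
\textbf{Structure of the paper.} Section \ref{sect:one} contains the main
theorem and its complete proof. The finite and the two-sided process follow in
Sections \ref{sect:finite} and \ref{sect:two}. Sections \ref{sect:regone} and
\ref{sect:regtwo} are supplements on which these proofs do not depend. There we
remove the assumption of non-explosion.

\medskip\noindent
\textbf{Assumptions and conventions.} Rates are strictly positive unless we say
otherwise, so the intensity matrix $Q$ is irreducible. The process is the
minimal one associated with $Q$. Regular means non-exploding, and ergodic means
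positive recurrent. Measures are row vectors, functions are column vectors, and
$e(z)$ is the unit mass at the state $z$. Empty products equal $1$. Every row and
column of $Q$ has finitely many non-zero entries, and every series of vectors
below has finitely many non-zero terms in each coordinate. Such series may
therefore be rearranged and multiplied by $Q$ term by term.

We use two textbook facts on irreducible Markov jump processes
\cite[Theorems 2.7.1, 3.5.2, 3.5.3]{Nor97}.
\begin{itemize}
\item[(F1)] A recurrent process is non-exploding, and its positive solutions of
$xQ=0$ are multiples of one another.
\item[(F2)] A process is ergodic if and only if it is non-exploding and
$\pi Q=0$ for some probability vector $\pi$. In that case $\pi$ is the
stationary distribution.
\end{itemize}

\section{One-sided alternating birth-death process}

The process $\Z=(Z(t):t\ge0)$ has state space $\N_0\times\{b,d\}$. The first
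coordinate is the population size and the second is the environment. The
non-zero off-diagonal entries of $Q$ are
\begin{equation}\label{eq:rates}
\begin{aligned}
q(n,b;n+1,b)&=\lambda_n, &\qquad q(n,d;n-1,d)&=\mu_n,\\
q(n,b;n+1,d)&=\kappa_n,  & q(n,d;n-1,b)&=\nu_n,\\
q(n,b;n,d)&=\delta_n,    & q(n,d;n,b)&=\beta_n,
\end{aligned}
\end{equation}
for $n\ge0$, except that the two downward jumps are absent for $n=0$. Row sums
are zero. We write $\Lambda_n:=\lambda_n+\kappa_n$ and $\M_n:=\mu_n+\nu_n$ for
the total birth and death rates, and
\begin{equation}\label{eq:UV}
U_n:=\M_{n+1}\lambda_n+\Lambda_n\beta_{n+1},\qquad
V_n:=\M_{n+1}\delta_n+\Lambda_n\mu_{n+1}.
\end{equation}

\subsection{Stationary distribution for the one-sided process}\label{sect:one}

\begin{theorem}[{\cite[Theorem 2.1]{Dad20}}]\label{thm:one}
For $n\ge0$ let
\[
w_n:=\frac{U_0\cdots U_{n-1}}{V_0\cdots V_n}
=\frac{\prod_{k=1}^{n}(\Lambda_{k-1}\beta_k+\M_k\lambda_{k-1})}
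{\prod_{k=0}^{n}(\Lambda_k\mu_{k+1}+\M_{k+1}\delta_k)} .
\]
For every choice of $x(0,d)>0$, a solution of the global balance equations
$xQ=0$ is given by
\begin{equation}\label{eq:x}
x(n,b)=x(0,d)\beta_0\,\M_{n+1}w_n,\quad
x(n+1,d)=x(0,d)\beta_0\,\Lambda_nw_n,\quad n\ge0.
\end{equation}
If $\Z$ is non-exploding, then it is ergodic if and only if
\[
C(1):=\sum_{n=0}^\infty w_n(\Lambda_n+\M_{n+1})<\infty .
\]
\end{theorem}

\begin{proof}
The rows of $Q$ belonging to $(n,b)$ and $(n+1,d)$ vanish outside the same four
columns. Add $\M_{n+1}$ times the first to $\Lambda_n$ times the second:
\[
\begin{array}{l|cccc}
 &(n,d)&(n,b)&(n+1,d)&(n+1,b)\\ \hline
\text{row }(n,b)&\delta_n&-\Lambda_n-\delta_n&\kappa_n&\lambda_n\\
\text{row }(n+1,d)&\mu_{n+1}&\nu_{n+1}&-\M_{n+1}-\beta_{n+1}&\beta_{n+1}\\ \hline
\text{weighted sum}&V_n&-V_n&-U_n&U_n
\end{array}
\]
The outer entries are \eqref{eq:UV}. The inner ones follow from
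$\nu_{n+1}-\M_{n+1}=-\mu_{n+1}$ and $\kappa_n-\Lambda_n=-\lambda_n$. With
$m_n:=\M_{n+1}e(n,b)+\Lambda_ne(n+1,d)$ and $s_n:=e(n,b)-e(n,d)$, the last line
reads
\begin{equation}\label{eq:key}
m_nQ=U_ns_{n+1}-V_ns_n .
\end{equation}
Formula \eqref{eq:x} says that
$x=x(0,d)\big(e(0,d)+\beta_0\sum_{n\ge0}w_nm_n\big)$. We have
$e(0,d)Q=\beta_0s_0$, and by the definition of $w_n$
\begin{equation}\label{eq:db}
w_0V_0=1,\qquad w_nU_n=w_{n+1}V_{n+1}.
\end{equation}
Hence $xQ$ telescopes:
\[
xQ=x(0,d)\beta_0\Big(s_0+\sum_{n\ge0}
\big(w_{n+1}V_{n+1}s_{n+1}-w_nV_ns_n\big)\Big)=0 .
\]
The positive vector $x$ has total mass $x(0,d)(1+\beta_0C(1))$. If this is
finite and $\Z$ is non-exploding, then $\Z$ is ergodic by (F2). Conversely, if
$\Z$ is ergodic, then $x$ is a multiple of the stationary distribution by (F1)
and (F2), so its mass is finite.
\end{proof}

\begin{remark}\label{rem:one}
\textbf{(a)} In the ergodic case the stationary distribution is \eqref{eq:x}
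with $x(0,d)=(1+\beta_0C(1))^{-1}$. The second equation in \eqref{eq:db}
explains its product form: it is detailed balance for an ordinary birth-death
process with birth rates $U_n$ and death rates $V_n$.

\noindent\textbf{(b)} The table also shows that every solution $y$ of $yQ=0$ is
a multiple of $x$, even if $\Z$ is transient. After subtracting a multiple of
$x$ we may assume $y(0,d)=0$. Suppose that $y$ vanishes at $(n,d)$ and on all
lower levels. Then the two balance equations of level $n$ involve only $y(n,b)$
and $y(n+1,d)$. Their matrix is the upper left $2\times2$ block of the table,
with determinant $V_n>0$. So both values vanish, and $y=0$ by induction.

\noindent\textbf{(c)} Some rates may be zero. The proof needs only that $Q$ is
irreducible and that $\beta_0$ and all $\Lambda_n,\M_{n+1},U_n,V_n$ are positive.
\end{remark}

\subsubsection{Example: Retrial queues}

Let $n$ be the size of the orbit, and let $b$ and $d$ stand for a busy and an
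idle server. Then $\kappa_n=\mu_n=0$ and the other rates are positive, so
$U_n=\lambda_n(\beta_{n+1}+\nu_{n+1})$ and $V_n=\delta_n\nu_{n+1}$.
Remark \ref{rem:one}(c) applies and gives the product formula for the model
of \cite{FGC00}:
\[
x(n,b)=x(0,d)\frac{\beta_0}{\delta_0}
\prod_{k=1}^n\frac{\lambda_{k-1}(\beta_k+\nu_k)}{\delta_k\nu_k},\qquad
x(n+1,d)=\frac{\lambda_n}{\nu_{n+1}}\,x(n,b).
\]

\subsection{Finite state space}\label{sect:finite}

Restrict the population to $\{0,\dots,N\}$, $N\ge1$, by deleting the births at
level $N$. The telescoping sum now ends at $n=N-1$ and leaves the term
$x(0,d)\beta_0w_{N-1}U_{N-1}s_N$. The one remaining row of $Q$ is
$e(N,b)Q=-\delta_Ns_N$. Therefore \eqref{eq:x} for $0\le n<N$, together with
\[
x(N,b)=x(0,d)\beta_0\,w_{N-1}U_{N-1}/\delta_N,
\]
solves $xQ=0$, and normalizing gives the stationary distribution. (In the
formula for $x(N,b)$ in \cite[Section 2.2]{Dad20}, the factor
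$\Lambda_{N-1}+\lambda_{N-1}\M_N$ should read
$(\Lambda_{N-1}\beta_N+\lambda_{N-1}\M_N)/\delta_N$.)

\subsection{Regularity condition for the one-sided process}\label{sect:regone}

To apply Theorem \ref{thm:one} one has to know whether a process with
$C(1)<\infty$ explodes. This is decided by multiplying \eqref{eq:key} from the
right by a function and using the classical gambler's ruin argument. The
criterion is the analogue of that of Karlin and McGregor \cite{KM57} for
ordinary birth-death processes; for retrial queues see \cite{FGC00}. Put
\begin{equation}\label{eq:gr}
g_n:=\frac1{w_nV_n},\qquad
r_n:=\frac{\delta_ng_n+\kappa_ng_{n+1}}{\Lambda_n},\qquad
R_+:=\sum_{n\ge0}r_n .
\end{equation}
By \eqref{eq:db}, $g_0=1$ and $U_ng_{n+1}=V_ng_n$.

\begin{prop}\label{prop:one}
The one-sided process, not assumed to be regular, is recurrent if and only if
$R_+=\infty$. It is ergodic if and only if $R_+=\infty$ and $C(1)<\infty$. If
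both series converge, it is explosive.
\end{prop}

\begin{proof}
Define a function $h$ by
\begin{equation}\label{eq:h}
h(0,b)=1,\qquad h(n+1,b)=h(n,b)+r_n,\qquad h(n,d)=h(n,b)-g_n .
\end{equation}
Then $h(0,d)=0$, and
$(Qh)(n,b)=\Lambda_nr_n-\delta_ng_n-\kappa_ng_{n+1}=0$. By \eqref{eq:key} we
have $m_nQh=U_ng_{n+1}-V_ng_n=0$, so $(Qh)(n+1,d)=0$ as well.

Start in $(0,b)$ and let $N\ge1$. By irreducibility the jump chain almost surely
leaves the finite set $\{(n,b),(n+1,d):0\le n<N\}$, on which $Qh=0$. According
to the table it can exit only to $(0,d)$ or to $(N,b)$. By optional stopping the
second exit has probability $1/h(N,b)$. As $N\to\infty$ these events decrease,
up to a null set, to the event that $(0,d)$ is never visited. Thus
\begin{equation}\label{eq:escape}
P_{(0,b)}\big(\Z\text{ never visits }(0,d)\big)=\frac1{1+R_+}.
\end{equation}
The only jump out of $(0,d)$ leads to $(0,b)$, which proves the first claim.
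The other two follow from Theorem \ref{thm:one}, because ergodicity implies
recurrence and recurrence implies regularity.
\end{proof}

\begin{remark}
Both series can converge, so regularity cannot simply be omitted from Theorem
\ref{thm:one}. Take $\lambda_n=2\cdot4^n$ and let the other rates at level $n$
equal $4^n$. Then $U_n=7\cdot4^{2n+1}$, $V_n=5\cdot4^{2n+1}$ and $g_n=(5/7)^n$.
The terms of $R_+$ are $\frac47(5/7)^n$, and those of $C(1)$ are
$\frac{11}{20}(7/20)^n$.
\end{remark}

\section{Two-sided alternating birth-death process}

Now $\Z$ has state space $\mathbb Z\times\{b,d\}$, and all six transitions
\eqref{eq:rates} are present for every $n\in\mathbb Z$. We keep the definitions
of $\Lambda_n,\M_n,U_n,V_n,m_n$ and $s_n$.

\subsection{Stationary distribution for the two-sided process}\label{sect:two}

The table, and with it \eqref{eq:key}, holds for all $n\in\mathbb Z$. The numbers
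\begin{equation}\label{eq:v}
v_n:=\prod_{k=1}^{n}\frac{U_{k-1}}{V_k},\qquad
v_{-n}:=\prod_{k=-n}^{-1}\frac{V_{k+1}}{U_k},\qquad n\ge0,
\end{equation}
satisfy $v_0=1$ and $v_nU_n=v_{n+1}V_{n+1}$ for all $n\in\mathbb Z$. Hence
\[
\Big(\sum_{n\in\mathbb Z}v_nm_n\Big)Q
=\sum_{n\in\mathbb Z}\big(v_{n+1}V_{n+1}s_{n+1}-v_nV_ns_n\big)=0 .
\]
This positive solution has mass $\sum_{n\in\mathbb Z}v_n(\Lambda_n+\M_{n+1})$.
By (F1) and (F2), a non-exploding process is ergodic exactly when this mass is
finite, and the term $n=0$ does not affect finiteness. Multiplying the solution
by $x(0,b)/\M_1$, we have proved the following.

\begin{theorem}[{\cite[Theorem 3.1]{Dad20}}]\label{thm:two}
Let $v_n$ be given by \eqref{eq:v}. For every choice of $x(0,b)>0$, a solution
of $xQ=0$ is given by
\[
x(n,b)=x(0,b)\frac{\M_{n+1}}{\M_1}\,v_n,\qquad
x(n+1,d)=x(0,b)\frac{\Lambda_n}{\M_1}\,v_n,\qquad n\in\mathbb Z .
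\]
If $\Z$ is non-exploding, then it is ergodic if and only if
\[
C(2):=\sum_{n\ne0}v_n(\Lambda_n+\M_{n+1})<\infty .
\]
\end{theorem}

\subsection{Regularity condition for the two-sided process}\label{sect:regtwo}

Put $w_n:=v_n/V_0$, so that \eqref{eq:db} holds on $\mathbb Z$. Define $g_n$ and
$r_n$ for $n\in\mathbb Z$, and $R_+$, by \eqref{eq:gr}, and let
\[
R_-:=\sum_{n\le0}\frac{\beta_ng_n+\nu_ng_{n-1}}{\M_n}.
\]

\begin{prop}
The two-sided process, not assumed to be regular, is recurrent if and only if
$R_+=R_-=\infty$. It is ergodic if and only if $R_+=R_-=\infty$ and
$C(2)<\infty$.
\end{prop}

\begin{proof}
Define $h$ by \eqref{eq:h} for all $n\in\mathbb Z$. The proof of Proposition
\ref{prop:one} shows that $Qh=0$ everywhere and that \eqref{eq:escape} still
holds. The equation $(Qh)(n,d)=0$ reads
\[
\M_n\big(h(n,d)-h(n-1,d)\big)=\beta_ng_n+\nu_ng_{n-1},
\]
so $h(-N,d)$ decreases to $-R_-$ as $N\to\infty$. Started in $(0,d)$, the jump
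chain leaves $\{(n,b),(n+1,d):-N\le n<0\}$ either to $(0,b)$ or to $(-N,d)$.
By optional stopping for $1-h$, the second exit has probability
$1/(1-h(-N,d))$. Letting $N\to\infty$ gives
\[
P_{(0,d)}\big(\Z\text{ never visits }(0,b)\big)=\frac1{1+R_-}.
\]
By irreducibility, $\Z$ is recurrent if and only if each of the states $(0,b)$
and $(0,d)$ is reached from the other almost surely. This proves the first
claim. The second follows from (F1) and Theorem \ref{thm:two}.
\end{proof}

\begin{remark}
A condition on one half-axis cannot ensure regularity. Let $\mu_{-n}=2^n$ for
$n\ge0$, and let all other rates equal $1$. With probability
$\prod_{n\ge0}2^n/(2^n+2)>0$, the process started in $(0,d)$ runs straight
through $(-1,d),(-2,d),\dots$. The mean holding times $1/(2^n+2)$ along this
path are summable, so the process explodes. The first series in
\cite[Proposition 3.3(b)]{Dad20} has all terms equal to $1$ in this example.
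Contrary to the statement there, divergence of one of the two series in that
proposition is therefore not sufficient for regularity. Theorem \ref{thm:two}
is not affected.
\end{remark}

\end{document}
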